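# DEVIATION INEQUALITIES FOR PRODUCT MEASURES FROM EXPECTATIONS ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resample the coordinates of a point of a product space independently, with probabilities whose squares sum to at most one. We prove that a function which no such perturbation lowers by more than one on average has dimension free Gaussian deviations above its mean, under every product measure. Up to constants, this contains the deviation inequality for separately convex functions, and it covers functions far from those accessible to the entropy method. It gives concentration around the mean for subadditive set functions, and bounded fluctuations for the thickness of any random graph with independent edges. Below the mean, the exact loss in the Gaussian bound is a factor $\log\log n$. If one only knows a variance bound under all product measures, the exact loss is $\log n$. The same iteration adds a total correlation term to Talagrand's convex hull inequality.

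## 1. Introduction.Ion inequalities under sparse noise

The model for the results of this paper is Gaussian concentration. A function $f$ with Lipschitz constant one satisfies, under the standard Gaussian measure $\gamma_n$ on $\mathbb R^n$,

$$\gamma_n\big(f\ge \gamma_n(f)+t\big)\le e^{-t^2/2},\qquad t\ge0. \tag{1.1}$$

(We write $\mu(f)$ for $\int f\,d\mu$.) For a product probability $P$ on $[0,1]^n$ the Lipschitz property is not sufficient. Talagrand (1988), (1995) discovered that convexity restores the Gaussian bound. Ledoux (1996) then obtained, by tensorising entropy,

$$P\big(f\ge P(f)+t\big)\le e^{-t^2/2},\qquad t\ge 0, \tag{1.2}$$

for 1-Lipschitz functions that are convex in each variable separately. His argument became the entropy method. In its general form (Maurer (2006), Boucheron, Lugosi and Massart (2013), Chapter 6), it gives (1.2) on any product space when

$$\sum_{i=1}^n\Big(f(x)-\inf_{y_i}f(x_1,\dots,y_i,\dots,x_n)\Big)^2\le1\quad\text{for every }x. \tag{1.3}$$

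Condition (1.3) is a bound on a gradient. In Gaussian space no such bound is needed. Up to constants, it is enough that $f(x+v)\ge f(x)-1$ whenever $|v|\le1$, because $f$ is then within bounded distance of a Lipschitz function. We prove the corresponding principle for arbitrary product spaces, where no approximation of this kind is possible.

Let $\Omega=\Omega_1\times\cdots\times\Omega_n$ be a product of measurable spaces. Translations are replaced by the following perturbations. A *noise at $x\in\Omega$ with rates $p\in[0,1]^n$* is a product probability

$$Q=\bigotimes_{i=1}^n\big((1-p_i)\delta_{x_i}+p_i\rho_i\big),$$

where the $\rho_i$ are arbitrary probabilities on the $\Omega_i$. We write $|p|$ for the Euclidean norm and $d_H$ for the Hamming distance. The letter $K$ denotes a positive numerical constant, which may change from line to line.

**Theorem 1.1.** *Let $f$ be bounded and measurable on $\Omega$ and let $\sigma>0$. Assume that*

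$$Q(f)\ge f(x)-\sigma\quad\text{for every $x$ and every noise $Q$ at $x$ with } |p|\le1. \tag{1.4}$$

*Then, for every product probability $P$ on $\Omega$ and every $t\ge0$,*

$$P\big(f\ge P(f)+t\big)\le e^{-t^2/K\sigma^2} \tag{1.5}$$

*and*

$$P\big(f\le P(f)-t\big)\le 2\exp\bigg(-\frac1K\max\Big(\frac t\sigma,\ \frac{t^2}{\sigma^2\log\log(16n)}\Big)\bigg). \tag{1.6}$$

*In (1.6), neither the dimension free exponential rate nor the order of the factor $\log\log(16n)$ can be improved.*

By Jensen's inequality, a separately convex 1-Lipschitz function on $[0,1]^n$ satisfies (1.4) with $\sigma=1$. More generally, (1.3) implies (1.4) with $\sigma=5$. Indeed, at most three rates exceed $1/2$, and each of these coordinates costs at most one. The others may be resampled during one unit of time at Poisson rates $-\log(1-p_i)\le2p_i$, which lowers the expectation at speed at most $2$.

The optimality of (1.6) shows that (1.4) is far more general than (1.3), even up to bounded perturbations. It also shows that the asymmetry between the two tails met by Ledoux (1996) is a real feature of this class. If both $f$ and $-f$ satisfy (1.4), both tails are Gaussian.

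Section 2 applies Theorem 1.1 to subadditive functions and completes the study of the lower tail. Section 3 weakens the hypothesis to one that is also necessary, and finds the exact price of doing so. Section 4 isolates the iteration procedure and uses it to strengthen Talagrand's convex hull inequality.

Our constants in Theorem 1.1 are poor. Moreover, since (1.4) is required at every point, the theorem does not contain the Bernstein type bounds for empirical processes of Talagrand (1996), Ledoux (1996) and Klein and Rio (2005).

Several ingredients are borrowed. One-dimensional kernels like those of Lemma 1.3 appear in Talagrand (1996) and Samson (2007). Coupling one coordinate at a time goes back to Marton (1996), and a related online construction for the Hamming distance is due to Etesami, Mahloujifar and Mahmoody (2020). The halving of the Laplace parameter follows Aida and Stroock (1994). The new point is that our kernels depend only on the starting point, and not on the outcome of earlier resamplings. The perturbation of each point is therefore a product measure, to which (1.4) and an induction on entropy can be applied.

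We turn to the proof, with $\sigma=1$. It suffices to treat finite spaces. Indeed, fix $P=\mu_1\otimes\cdots\otimes\mu_n$ and split each $\Omega_i$ into finitely many cells of positive measure. Identify each cell with the normalised restriction of $\mu_i$ to it. A noise at a product cell is an average of noises, with the same rates, at the points of that cell. Hence the conditional expectation of $f$, as a function of the cells, satisfies (1.4). Such conditional expectations approximate $f$ in $L^1(P)$, and the bounds on Laplace transforms proved below pass to the limit.

So let $\Omega$ be finite and let $f$ satisfy (1.4) with $\sigma=1$.

**Lemma 1.2.** *(a) If $Q$ is a noise at $x$ with rates $p_i\le1/2$, then $Q(f)\ge f(x)-\lceil2|p|\rceil$.*

*(b) For all $x,y$, $|f(x)-f(y)|\le7\sqrt{d_H(x,y)}$.*

*Proof.* (a) Assume $p\ne0$ and let $k=\lceil2|p|\rceil$. The measure $Q$ results from $k$ successive resamplings from the $\rho_i$, at rates $1-(1-p_i)^{1/k}\le2p_i/k$. Apply (1.4) to each of them.

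(b) Start from $x$. At each step, change every coordinate that still differs from that of $y$ into $y_i$, independently with probability $1/2$. Let $D_k$ be the distance to $y$ after $k$ steps, so that $\mathbb ED_k=2^{-k}d_H(x,y)$. By (a), the next step lowers $f$ on average by at most $\lceil\sqrt{D_k}\rceil\le2\sqrt{D_k}$. It remains to note that $2\sum_{k\ge0}2^{-k/2}\le7$. □

The next lemma attaches two noises to each point. The first captures a Laplace transform. The second dominates the first away from the starting point, and preserves $P$ on average. Set $\eta=1/160$.

**Lemma 1.3.** *Let $P=\mu_1\otimes\cdots\otimes\mu_n$, and let $F$ satisfy $e^{F(x)-F(y)}\le1+\eta$ whenever $d_H(x,y)=1$. There exist a number $T\ge0$ and product probabilities $Q^x,R^x$, $x\in\Omega$, such that*

$$R_i^x(y)\ge80\,Q_i^x(y)\ \text{ for } y\ne x_i,\qquad \theta_i(x):=1-R_i^x(x_i)\le\tfrac12, \tag{1.7}$$

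$$\int R^x\,dP(x)=P,\qquad \int|\theta(x)|^2dP(x)\le 2\cdot80^2\,T, \tag{1.8}$$

$$\log P(e^F)\le\int\log Q^x(e^F)\,dP(x)-\frac T4. \tag{1.9}$$

*Proof.* We construct the factors $Q_i^x,R_i^x$ successively, as functions of $x_1,\dots,x_i$ only. Given those of index less than $i$, set

$$G_i(y)=\big(Q_1^x\otimes\cdots\otimes Q_{i-1}^x\otimes\delta_y\otimes\mu_{i+1}\otimes\cdots\otimes\mu_n\big)(e^F),\qquad a=\frac{G_i}{\mu_i(G_i)}.$$

The function $a$ on $\Omega_i$ is determined by $x_1,\dots,x_{i-1}$. It has mean one and $\max a\le(1+\eta)\min a$, so its oscillation is at most $\eta$. For $y\ne x_i$, put

$$Q_i^x(y)=\big(a(y)-a(x_i)\big)_+\,\mu_i(y),\qquad R_i^x(y)=80\,\big|a(y)-a(x_i)\big|\,\mu_i(y), \tag{1.10}$$

and place the remaining masses at $x_i$. Then (1.7) holds. Let $s_i^2=\mathrm{Var}_{\mu_i}(a)$ and $T=\int\sum_is_i^2\,dP$. The second part of (1.8) follows from the Cauchy-Schwarz inequality.

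For the first part, let $X$ have law $P$ and, given $X$, let $X'$ have law $R^X$. Conditionally on $(X_j,X_j')_{j<i}$, the variable $X_i$ has law $\mu_i$, and the kernel $x_i\mapsto R_i^x$ is reversible for $\mu_i$. Thus $X_i'$ has conditional law $\mu_i$, and $X'$ has law $P$.

Finally, let $M_i=(Q_1^x\otimes\cdots\otimes Q_i^x\otimes\mu_{i+1}\otimes\cdots\otimes\mu_n)(e^F)$. Then

$$\frac{M_i}{M_{i-1}}=Q_i^x(a)=a(x_i)+v(x_i),\qquad v(z)=\int\big(a(y)-a(z)\big)_+^2\,d\mu_i(y).$$

We have $0\le v\le\eta^2$ and $\mu_i(v)=s_i^2$. Hence $b=a+v-1$ satisfies $|b|\le1/10$, $\mu_i(b)=s_i^2$ and $\mu_i(b^2)\le(1+\eta)^2s_i^2$. Since $\log(1+b)\ge b-\frac58b^2$ in this range,

$$\int\log\frac{M_i}{M_{i-1}}\,d\mu_i(x_i)\ge\frac{s_i^2}4.$$

Integrating and summing over $i$ gives (1.9). □

Let $H(\nu|Q)$ denote relative entropy. We use its chain rule, its convexity, its domination by the $\chi^2$ divergence, and the inequality

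$$\nu(g)\le H(\nu|Q)+\log Q(e^g), \tag{1.11}$$

which is an equality when $\nu$ is proportional to $e^gQ$. Recall also that $H(\nu|Q)=Q(\psi(d\nu/dQ))$, where

$$\psi(u)=u\log u-u+1\ge\frac{(u-1)^2}{2\max(1,u)}. \tag{1.12}$$

Passing from the first noise to the second removes most of the entropy of any measure, and (1.4) controls the effect on $f$.

**Lemma 1.4.** *Fix $x$, and let $Q,R$ be product probabilities satisfying (1.7). Let $\nu$ be a probability with $h=H(\nu|Q)<\infty$. There is a probability $\nu'$ such that*

$$H(\nu'|R)\le\frac h4,\qquad \nu(f)\le\nu'(f)+7\sqrt{2h}+1+2|\theta|.$$

*Proof.* Let $Y$ have law $\nu$. Fix $i$, let $q$ be the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$, and let $h_i=H(q|Q_i)$. Thus $\sum_i\mathbb Eh_i=h$. Write $p_i=1-Q_i(x_i)\le1/160$ and, for $y\ne x_i$,

$$\tilde q(y)=\min\big(q(y),2Q_i(y)\big),\qquad w(y)=\frac{R_i(y)-Q_i(y)}{1-p_i}.$$

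We modify $Y$ twice, using independent auxiliary randomness for each coordinate and each step. First, if $Y_i=y\ne x_i$, we keep this value with probability $\tilde q(y)/q(y)$ and otherwise replace it by $x_i$. This defines $\tilde Y$. Second, if $\tilde Y_i=x_i$, we replace it by $y\ne x_i$ with probability $w(y)$. This defines $Y'$, whose law we call $\nu'$.

By (1.12), $(u-2)_+\le2\psi(u)$. Hence $\mathbb Ed_H(Y,\tilde Y)\le2h$. Moreover,

$$\bar w:=\sum_{y\ne x_i}w(y)=\frac{\theta_i-p_i}{1-p_i}\le\theta_i,$$

so that, given $\tilde Y$, the law of $Y'$ is a noise at $\tilde Y$ with rates at most $\theta_i$. The bound on $\nu(f)$ now follows from the two parts of Lemma 1.2.

For the entropy, let $q'$ be the law of $Y_i'$ conditionally on $Y_1,\dots,Y_{i-1}$ and on the auxiliary variables of index less than $i$. With the convention $0/0=0$, set

$$\Delta=\sum_{y\ne x_i}\big(\tilde q(y)-Q_i(y)\big),\qquad \chi=\sum_{y\ne x_i}\frac{(\tilde q(y)-Q_i(y))^2}{Q_i(y)}.$$

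Then $\Delta^2\le p_i\chi\le\chi/160$. Also $\chi\le4h_i$, because $(\min(u,2)-1)^2\le4\psi(u)$. By construction,

$$q'(y)-R_i(y)=\tilde q(y)-Q_i(y)-\Delta w(y)\quad(y\ne x_i),\qquad q'(x_i)-R_i(x_i)=-\Delta(1-\bar w).$$

Away from $x_i$ we have $R_i\ge80Q_i$ and $w\le2R_i$, while $R_i(x_i)\ge1/2$. Therefore

$$H(q'|R_i)\le\sum_y\frac{(q'(y)-R_i(y))^2}{R_i(y)}\le\frac{2\chi}{80}+8\theta_i\Delta^2+2\Delta^2\le\frac\chi{16}\le\frac{h_i}4.$$

By the chain rule and convexity, $H(\nu'|R)\le\sum_i\mathbb EH(q'|R_i)\le h/4$. □

We can now state the inequality that replaces the differential inequality of the entropy method. It bears on all product probabilities $P$ at once. Set

$$\Lambda(\lambda)=\sup_P\,\log P\big(e^{\lambda(f-P(f))}\big).$$

**Proposition 1.5.** *For every $\lambda>0$, $\ \Lambda(\lambda)\le2\Lambda(\lambda/2)+\lambda+K\lambda^2$.*

*Proof.* Let $\delta=\log(1+\eta)$ and $F(x)=\max_y[\lambda f(y)-\delta\,d_H(x,y)]$. Lemma 1.3 applies to $F$ and, by Lemma 1.2 (b),

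$$\lambda f\le F\le\lambda f+\frac{49\lambda^2}{4\delta}. \tag{1.13}$$

Fix $P$ and $x$. Let $\nu$ be the probability proportional to $e^{\lambda f}Q^x$, let $h=H(\nu|Q^x)$, and take $\nu'$ from Lemma 1.4. By (1.11),

$$\frac\lambda2\big(\nu'(f)-R^x(f)\big)\le\frac h4+\Lambda(\lambda/2).$$

Consequently,

$$\log Q^x(e^{\lambda f})=\lambda\nu(f)-h\le\lambda R^x(f)+2\Lambda(\lambda/2)+\lambda+2\lambda|\theta(x)|+7\lambda\sqrt{2h}-\frac h2.$$

The last two terms add up to at most $49\lambda^2$. Integrate in $x$, and use (1.8), (1.9) and (1.13), to get

$$\log P(e^{\lambda f})\le\lambda P(f)+2\Lambda(\lambda/2)+\lambda+K\lambda^2+K\lambda\sqrt T-\frac T4.$$

Maximising over $T$ completes the proof. □

The linear term prevents us from iterating down to $\lambda=0$. To stop the iteration we use the martingale form of the inequality of John and Nirenberg (1961) (see Garsia (1973)), whose short proof we include.

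**Lemma 1.6.** *Let $B=\sup_PP(|f-P(f)|)$, the supremum being over product probabilities. Then $\Lambda(\lambda)\le432B^2\lambda^2$ whenever $12B|\lambda|\le1$.*

*Proof.* We may assume $B>0$. Two-point measures show that changing one coordinate changes $f$ by at most $2B$. Fix $P$ and let $f_k$ be the conditional expectation of $f$ given the first $k$ coordinates. This martingale has increments at most $2B$ in absolute value. The conditional laws are product measures. Doob's inequality thus shows that, given the first $k$ coordinates, the event $\max_{j\ge k}|f_j-f_k|>2B$ has probability at most $1/2$.

Restart the martingale each time it has moved by more than $2B$. Each such move has size at most $4B$, so $Z=f-P(f)$ satisfies $P(|Z|>4Bl)\le2^{-l}$ for all integers $l\ge0$. It follows that $P(e^{|Z|/12B})\le3$. Conclude with the inequality $e^{\alpha z}\le1+\alpha z+\alpha^2e^{|z|}$, valid for $|\alpha|\le1$. □

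*Proof of (1.5).* Assume $f$ is not constant, and let $\Gamma(\lambda)=\Lambda(\lambda)/\lambda$. By Proposition 1.5,

$$\Gamma(\lambda)\le\Gamma(2^{-j}\lambda)+j+K\lambda,\qquad\lambda>0,\ j\ge1. \tag{1.14}$$

Choose $P$ attaining $B$, so that $Z=f-P(f)$ has $P(Z_+)=B/2$. Since $e^z\ge1+z+z_+^2/2$, we get $\Lambda(1/B)\ge\log(9/8)\ge1/9$. Apply (1.14) with $\lambda=1/B$ and $j=13$, together with Lemma 1.6:

$$\frac B9\le\frac B{18}+13+\frac KB.$$

Hence $B\le K$. By Lemma 1.6 again, there is a numerical $\lambda_0>0$ such that

$$\Lambda(\lambda)\le K\lambda^2,\qquad|\lambda|\le\lambda_0. \tag{1.15}$$

For $\lambda>\lambda_0$, use (1.14) with $j=\lceil\log_2(\lambda/\lambda_0)\rceil\le2\lambda/\lambda_0$. Thus $\Lambda(\lambda)\le K\lambda^2$ for all $\lambda\ge0$, and Chebyshev's inequality gives (1.5). □

For negative $\lambda$, (1.15) gives the exponential part of (1.6). The rest of Theorem 1.1 is proved in Propositions 2.4 and 2.5.

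## 2. Sharp bounds on subadditive functions and on lower tails

Let $S_p$ be the random subset of $\{1,\dots,n\}$ containing each $i$ independently with probability $p_i$. For a non-negative increasing set function $N$, put

$$\sigma(N)=\sup_{|p|\le1}\mathbb EN(S_p).$$

**Corollary 2.1.** *Let $f$ be bounded and measurable on $\Omega$. Suppose that for each $x$ there is a non-negative increasing set function $N_x$, with $\sigma(N_x)\le\sigma$, such that*

$$f(x)-f(y)\le N_x\big(\{i:\,x_i\ne y_i\}\big),\qquad y\in\Omega.$$

*Then (1.5) and (1.6) hold. If $N_x$ does not depend on $x$, then for every product probability $P$,*

$$P\big(|f-P(f)|\ge t\big)\le2e^{-t^2/K\sigma^2},\qquad t\ge0.$$

*Proof.* Under a noise at $x$, the modified coordinates lie in a set distributed as $S_p$. This gives (1.4) for $f$ and, in the second case, also for $-f$. □

When $N_x(S)=\sum_{i\in S}\alpha_i(x)$, we have $\sigma(N_x)=|\alpha(x)|$. This is the usual hypothesis in applications of Talagrand's convex hull inequality, and additivity is essential there. Corollary 2.1 requires no structure beyond monotonicity.

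Consider for instance a non-negative increasing set function $f$ that is subadditive, meaning $f(S\cup S')\le f(S)+f(S')$. Talagrand's control by several points bounds its deviations above a multiple of the median (see Schechtman (2003)). Concentration around the mean is known for submodular and fractionally subadditive functions (Vondrák (2010)). Since $|f(S)-f(S')|\le f(S\triangle S')$, we obtain a bound around the mean in general.

**Corollary 2.2.** *Let $f$ be non-negative, increasing and subadditive. For every $q\in[0,1]^n$ and $t\ge0$,*

$$\mathbb P\big(|f(S_q)-\mathbb Ef(S_q)|\ge t\big)\le2e^{-t^2/K\sigma(f)^2}.$$

Thus the fluctuations of $f$ at any density are controlled by its expectations on sparse sets. Vondrák (2010) gives a subadditive function with $f(S)\le|S|$ whose mean and standard deviation are both of order $\sqrt n$ under the uniform measure. For this function $\sigma(f)\le\sqrt n$, so the scale in Corollary 2.2 is attained.

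In the next application, the coordinates are the edges of the complete graph on $m$ vertices.

**Corollary 2.3.** *Let $f$ be a function of graphs such that $|f(G)-f(G')|\le1$ whenever $G\triangle G'$ is a forest. For every random graph $G$ with independent edges,*

$$\mathbb P\big(|f(G)-\mathbb Ef(G)|\ge t\big)\le2e^{-t^2/K},\qquad t\ge0.$$

*Proof.* Let $N(S)$ be the least number of forests covering the edge set $S$. Then $|f(G)-f(G')|\le N(G\triangle G')$, and it suffices to show that $\sigma(N)\le10$.

Let $|p|\le1$. The symmetric matrix $A$ with entries $p_{uv}/3$ and zero diagonal has Hilbert-Schmidt norm at most $1/2$. The expected number of cycles of $S_{p/3}$ is therefore at most

$$\sum_{l\ge3}\frac{\operatorname{tr}A^l}{2l}\le\sum_{l\ge3}\frac{2^{-l}}6=\frac1{24}.$$

Removing one edge from each cycle leaves a forest, so $\mathbb EN(S_{p/3})\le25/24$. At most three edges have $p_{uv}>1/2$. On the other edges, $S_p$ is stochastically dominated by the union of six independent copies of $S_{p/3}$. Hence $\mathbb EN(S_p)\le3+6\cdot25/24\le10$. □

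One example is the thickness of $G$, the least number of planar graphs covering it. For a uniform random graph it is of order $m$, and the vertex exposure martingale bounds its fluctuations by $\sqrt m$. Corollary 2.3 bounds them by a constant. Planar graphs may be replaced by any class that contains the forests and is closed under taking subgraphs. The number of edges divided by $m$ shows that the Gaussian rate is optimal.

We now return to the lower tail.

**Proposition 2.4.** *If $f$ satisfies (1.4) with $\sigma=1$, then $\Lambda(-\lambda)\le K\lambda^2\log\log(16n)$ for all $\lambda\ge0$.*

*Proof.* Again $\Omega$ is finite. By (1.15), we may fix $\lambda\ge\lambda_0$. For a product probability $P=\otimes_i\mu_i$, set

$$L(P)=\log P\big(e^{-\lambda(f-P(f))}\big),\qquad m(P)=\iint d_H\,dP\,dP,\qquad u(P)=1+\frac{m(P)}{\lambda^2}.$$

Jensen's inequality and Lemma 1.2 (b) give, for $0<\beta\le1$,

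$$0\le L(P)\le\log\iint e^{7\lambda\sqrt{d_H}}\,dP\,dP\le\frac{49\lambda^2}{4\beta}+2\beta\,m(P).$$

Optimising in $\beta$ yields

$$L(P)\le K\lambda^2\sqrt{u(P)}. \tag{2.1}$$

Apply Lemma 1.3 to the function $F$ of (1.13) built from $-f$, and let $\mathbb E$ denote integration in $x$ under $P$. By (1.10) and the Cauchy-Schwarz inequality, the rates $p_i=1-Q_i^x(x_i)\le 1/2$ satisfy

$$\mathbb E|p|^2\le T,\qquad\mathbb E\,m(Q^x)\le2\sum_i\mathbb Ep_i\le\sqrt{2m(P)T}. \tag{2.2}$$

By Lemma 1.2 (a), $Q^x(f)\ge f(x)-1-2|p|$. Thus (1.9) gives

$$L(P)\le K\lambda^2+\lambda+2\lambda\sqrt T-\frac T4+\mathbb EL(Q^x).$$

As $\lambda\ge\lambda_0$, it follows that

$$L(P)+\frac T8\le K\lambda^2+\mathbb EL(Q^x). \tag{2.3}$$

Let $u'=\mathbb Eu(Q^x)\ge1$. By (2.1) and (2.3), $T\le K\lambda^2\sqrt{u'}$. Then (2.2) yields $u'\le Ku(P)^{1/2}(u')^{1/4}$, that is, $u'\le Ku(P)^{2/3}$.

Now repeat the construction. Let $P_0=P$, and let $P_{j+1}$ be the measure $Q^x$ attached to $P_j$, with $x$ drawn from $P_j$. By concavity, $\mathbb Eu(P_{j+1})\le K(\mathbb Eu(P_j))^{2/3}$. Since $u(P_0)\le Kn$, we have $\mathbb Eu(P_j)\le K$ for some $j\le K\log\log(16n)$. By (2.3) and (2.1),

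$$L(P)\le Kj\lambda^2+\mathbb EL(P_j)\le K(j+1)\lambda^2.\qquad\square$$

This completes the proof of (1.6). Its optimality follows from the next statement.

**Proposition 2.5.** *For every $k\ge3$ there exist $n$ with $\log\log n\le Kk$ and a function $f$ on $\{0,1\}^n$, satisfying (1.4) with $\sigma=1$, such that under the uniform measure $P$,*

$$P\Big(f\le P(f)-\frac{k-2}4\Big)\ge\frac{4^{-k}}2.$$

*Proof.* Let $S(x)=\sum_ix_i$. If $S$ has variance $s^2$ under a product probability $Q$, then

$$|Q(e^{\mathrm i\tau S})|\le\exp\big(-2s^2\sin^2(\tau/2)\big). \tag{2.4}$$

By Fourier inversion, if $r\ge2$ and $s^2\ge r^4$, each residue of $S$ modulo $r$ has probability between $1/(2r)$ and $3/(2r)$.

Let $r_k$ be a power of two in $[8k^2,16k^2]$, let $r_j=r_{j+1}^6$ for $j<k$, and let $n=4r_1^4$. Let $\varphi$ be the continuous function of period one that equals $1$ on $[\frac18,\frac38]$, equals $0$ on $[\frac12,1]$, and is affine in between. Put

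$$\Pi_j=\prod_{l\le j}\varphi(S/r_l),\qquad g=\sum_{j=1}^k\Pi_j,\qquad f=-\frac g4.$$

The event $\{S\bmod r_l<r_l/2\}$ contains $\{\varphi(S/r_l)>0\}$. The event $\{r_l/8\le S\bmod r_l<3r_l/8\}$ is contained in $\{\varphi(S/r_l)=1\}$. For distinct $l$ these events depend on disjoint sets of binary digits of $S$. For uniform digits they have probabilities $1/2$ and $1/4$. Hence $P(g)\le3/2$ and $P(g=k)\ge4^{-k}/2$, which gives the stated lower bound.

To check (1.4), let $Q$ be a noise at $x$ with $|p|\le1$, and let $m$ be the expected number of modified coordinates. Then $Q(|S-S(x)|)\le m$ and $\mathrm{Var}_Q(S)\ge m-1$. Let $J$ be the number of indices $j$ with $r_j\ge8k^2m$.

Since $\varphi$ is $8$-Lipschitz, $Q(\Pi_j)\le\Pi_j(x)+1/k$ for $j\le J$. The term of index $J+1$, if present, is at most one. If $J+2\le k$, then $m>r_{J+1}/(8k^2)\ge r_{J+2}^4+1$. Thus $S$ is nearly uniform modulo $r_{J+2}$ in the above sense, and

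$$\sum_{j\ge J+2}Q(\Pi_j)\le\frac32\sum_{l\ge1}2^{-l}=\frac32.$$

Altogether $Q(g)\le g(x)+4$. □

Under (1.3), the lower tail at level $t$ is at most $\exp(t-(1+t)\log(1+t))$ (Boucheron, Lugosi and Massart (2013), Chapter 6). The functions of Proposition 2.5 therefore do not stay within bounded uniform distance of bounded multiples of functions satisfying (1.3). So Theorem 1.1 cannot be reduced to (1.3) by uniform approximation.

## 3. Deviation inequalities for chaos of bounded variance

Condition (1.4) is not necessary for concentration. A condition that is necessary is a variance bound valid under all product measures, such as Theorem 1.1 of Ledoux (1996). We determine how much of the Gaussian bound it already contains.

Here again only expectations matter. For a product probability $Q$, let $f_i^Q(y)$ be the integral of $f$ when the factor $Q_i$ is replaced by $\delta_y$. Define

$$v(f)=\sup_Q\sum_{i=1}^n\mathrm{Var}_{Q_i}\big(f_i^Q\big).$$

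The sum is the squared gradient of the map $Q\mapsto Q(f)$ for the Fisher information metric on product measures. By orthogonality, $v(f)\le\sup_Q\mathrm{Var}_Q(f)$.

We say that $f$ is a *chaos of order $d$* if it is a sum of bounded measurable functions of at most $d$ coordinates each. Every bounded measurable function is a chaos of order $n$.

**Theorem 3.1.** *Let $f$ be a chaos of order $d\ge1$. For every product probability $P$ and every $\lambda\in\mathbb R$,*

$$\log P\big(e^{\lambda(f-P(f))}\big)\le\big(4+3\log(2d-1)\big)\,v(f)\,\lambda^2.$$

*The order of the logarithmic factor is optimal, even if $v(f)$ is replaced by $\sup_Q\mathrm{Var}_Q(f)$.*

The logarithm counts scales, as in the theorems of Makarov (1985) and Chang, Wilson and Wolff (1985). A similar factor arises in the work of Feldman and Vondrák (2019) on stable algorithms.

*Proof.* The discretisation of Section 1 increases neither the order nor $v(f)$. We may thus assume that $\Omega$ is finite, $v(f)\le1$ and $\lambda>0$.

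Given $x,y$, let $Q_\alpha$ choose each coordinate from $y$ with probability $\sin^2\alpha$ and from $x$ otherwise. By the Cauchy-Schwarz inequality, $|\frac d{d\alpha}Q_\alpha(f)|\le2\sqrt{d_H(x,y)}$. Hence $|f(x)-f(y)|\le\pi\sqrt{d_H(x,y)}$.

The function $F(x)=\max_y[\lambda f(y)-d_H(x,y)]$ therefore lies between $\lambda f$ and $\lambda f+\pi^2\lambda^2/4$. Let $\nu$ be the probability proportional to $e^FP$, and let $h=H(\nu|P)$. Then

$$\log P(e^{\lambda f})\le\lambda\nu(f)-h+\frac{\pi^2\lambda^2}4. \tag{3.1}$$

Let $Y$ have law $\nu$. For $J\subset\{1,\dots,n\}$, let $P^J$ be obtained from $P$ by replacing $\mu_j$ with $\delta_{Y_j}$ for $j\in J$. For $i\notin J$, write $f_i^J=f_i^{P^J}$, and let $\nu_i^J$ be the law of $Y_i$ given $(Y_j)_{j\in J}$. As $F$ is 1-Lipschitz for $d_H$, the density of $\nu_i^J$ with respect to $\mu_i$ is at most $e$. By (1.12),

$$\nu_i^J(f_i^J)-\mu_i(f_i^J)\le\Big(2e\,\mathrm{Var}_{\mu_i}(f_i^J)\,H(\nu_i^J|\mu_i)\Big)^{1/2}. \tag{3.2}$$

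Let $J_s$ contain each index independently with probability $1-s$, independently of $Y$. Set

$$A(s)=\sum_i\mathbb E\,\mathrm{Var}_{\mu_i}\big(f_i^{J_s\setminus\{i\}}\big),\qquad C(s)=\sum_i\mathbb E\,H\big(\nu_i^{J_s\setminus\{i\}}\big|\mu_i\big).$$

For any set function $\Psi$,

$$-\frac d{ds}\mathbb E\Psi(J_s)=\sum_i\mathbb E\big[\Psi(J_s\cup\{i\})-\Psi(J_s\setminus\{i\})\big].$$

Taking for $\Psi(J)$ the relative entropy of the marginals of $\nu$ and $P$ on $J$ gives $\int_0^1C=h$. Taking $\Psi(J)=\mathbb EP^J(f)$ and using (3.2) gives

$$\nu(f)-P(f)\le\int_0^1\sqrt{2eA(s)C(s)}\,ds\le\Big(2eh\int_0^1A\Big)^{1/2}. \tag{3.3}$$

By the definition of $v(f)$,

$$0\le sA(s)=\mathbb E\sum_{i\notin J_s}\mathrm{Var}_{\mu_i}\big(f_i^{J_s}\big)\le1.$$

For fixed $Y$, each difference $f_i^J(y)-f_i^J(y')$ is a polynomial of degree at most $d-1$ in the indicators of the events $j\in J$. So $sA(s)$ is a polynomial of degree at most $2d-1$ that vanishes at $0$. By Markov's inequality for polynomials, its derivative on $[0,1]$ is at most $(2d-1)^2$. Hence $A(s)\le\min((2d-1)^2,1/s)$ and $\int_0^1A\le1+2\log(2d-1)$. Insert this in (3.3) and (3.1), and maximise over $h$, to obtain the inequality.

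For optimality, take $n=d$, $\Omega=\{0,1\}^n$ and

$$S=\sum_ix_i-\lfloor n/2\rfloor,\qquad f=\log(1+|S|).$$

Let $Q$ be any product probability, under which $S$ has mean $m$ and variance $s^2$, and put $L=1+s+|m|$. Then $Q(1+|S|\ge L/\varepsilon)\le\varepsilon$ for every $\varepsilon>0$.

Next let $\varepsilon\le1/4$ and $E=\{1+|S|\le\varepsilon L\}$. By (2.4), every value of $S$ has probability at most $1/s$, so $Q(E)\le2\varepsilon L/s$. We also have $Q(E)\le16s^2/L^2$. This is trivial if $s>L/4$ or if $E$ is empty. Otherwise $L\ge4$, $|m|\ge L/2$ and $|S-m|\ge L/4$ on $E$, and Chebyshev's inequality applies. The two bounds together give $Q(E)\le4\varepsilon^{2/3}$.

It follows that $Q((f-\log L)^2)\le K$, so all the variances of $f$ are bounded. Under the uniform measure $P$, however, $P(f)\ge\frac12\log n-K$, while $P(f=0)\ge1/(n+1)$. A bound $e^{-t^2/2V}$ on the lower tail thus requires $V\ge(\log n)/K$ for large $n$. □

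## 4. Iteration and convex hull approximation

We close by isolating the construction behind Lemma 1.3, which applies to any one-dimensional cost. The spaces are finite in this section, and $c_i(x,Q)$ is a real function of a point $x\in\Omega_i$ and a probability $Q$ on $\Omega_i$.

**Proposition 4.1.** *Assume that for each $i$ and each $g\ge0$ on $\Omega_i$ with $\mu_i(g)>0$, there are probabilities $Q^x$, $x\in\Omega_i$, with $Q^x(g)>0$ and*

$$\int\frac{e^{c_i(x,Q^x)}}{Q^x(g)}\,d\mu_i(x)\le\frac1{\mu_i(g)}. \tag{4.1}$$

*Let $P=\otimes_i\mu_i$. Then for each $g\ge0$ on $\Omega$ with $P(g)>0$, there are product probabilities $Q^x$, $x\in\Omega$, such that*

$$\int\frac{\exp\big(\sum_ic_i(x_i,Q_i^x)\big)}{Q^x(g)}\,dP(x)\le\frac1{P(g)}.$$

*Proof.* Define $G_i$ and $M_i$ as in the proof of Lemma 1.3, with $g$ in place of $e^F$, and choose $Q_i^x$ by applying (4.1) to $G_i$. Since $M_{i-1}=\mu_i(G_i)$ and $M_i=Q_i^x(G_i)$, the sequence $M_i^{-1}\exp(\sum_{j\le i}c_j(x_j,Q_j^x))$ is a supermartingale under $P$. Compare its first and last terms. □

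For a probability $\nu$ on $\Omega$ with marginals $\nu_i$, the *total correlation*

$$\mathrm{TC}(\nu)=H(\nu\,|\,\nu_1\otimes\cdots\otimes\nu_n)$$

measures how far $\nu$ is from a product (see Austin (2020)).

**Theorem 4.2.** *For every product probability $P$ and every set $A$ with $P(A)>0$,*

$$\int\exp\bigg(\inf_{\nu(A)=1}\Big[\frac14\sum_{i=1}^n\nu(y_i\ne x_i)^2+\mathrm{TC}(\nu)\Big]\bigg)\,dP(x)\le\frac1{P(A)}.$$

Without the term $\mathrm{TC}(\nu)$, this is the convex hull inequality of Talagrand (1995), with the same constant. Boucheron, Lugosi and Massart (2009) recovered that inequality, with a smaller constant, by the entropy method. Earlier refinements control the overlap of two independent points drawn from $\nu$ (Talagrand (1996), Dembo and Zeitouni (1996)).

*Proof.* We apply Proposition 4.1 with

$$c_i(x,Q)=\sup_\rho\Big[\frac14\rho(y\ne x)^2-H(\rho|Q)\Big],$$

where $\rho$ runs over the probabilities on $\Omega_i$. To check (4.1), normalise $g$ so that $\max g=g(z)=1$. We use the elementary inequality of Talagrand (1995), Section 4.1:

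$$\min_{0\le q\le1}e^{q^2/4}\,r^{-(1-q)}\le2-r,\qquad0\le r\le1.$$

Let $q_0$ attain the minimum for $r=g(x)$. Take $Q^x=\delta_x$ if $q_0=0$, and $Q^x=\delta_z$ if $q_0=1$. Otherwise $x\ne z$; write $\rho_q=(1-q)\delta_x+q\delta_z$ and take $Q^x=\rho_p$, where

$$\frac p{1-p}=e^{-q_0/2}\,\frac{q_0}{1-q_0}.$$

The function $q\mapsto q^2/4-H(\rho_q|\rho_p)$ is concave and its derivative vanishes at $q_0$. Thus $c_i(x,Q^x)=q_0^2/4-H(\rho_{q_0}|Q^x)$. By (1.11),

$$\log Q^x(g)\ge(1-q_0)\log g(x)-H(\rho_{q_0}|Q^x).$$

In all three cases, $e^{c_i(x,Q^x)}/Q^x(g)\le2-g(x)$. Since $2-\mu_i(g)\le1/\mu_i(g)$, (4.1) holds.

Now apply Proposition 4.1 to the indicator of $A$, and let $\nu=Q^x(\,\cdot\,|A)$. Then

$$\log\frac1{Q^x(A)}=H(\nu|Q^x)=\mathrm{TC}(\nu)+\sum_iH(\nu_i|Q_i^x).$$

By definition, $H(\nu_i|Q_i^x)+c_i(x_i,Q_i^x)\ge\frac14\nu(y_i\ne x_i)^2$. The theorem follows. □

If $\nu(A)=1$, the product of the marginals of $\nu$ is a noise at $x$ with rates $\nu(y_i\ne x_i)$, and it gives $A$ mass at least $e^{-\mathrm{TC}(\nu)}$. Theorem 4.2 therefore implies that

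$$\int\inf_Q\frac{e^{|p|^2/4}}{Q(A)}\,dP(x)\le\frac1{P(A)},$$

the infimum being over all noises $Q$ at $x$. In particular, a set of probability $e^{-h}$, $h\ge1$, can be reached from most points, with probability at least $e^{-Kh}$, by independent resampling at rates of Euclidean norm at most $K\sqrt h$.
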